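\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\gJ}{\nabla\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\eps}{\epsilon_\tau}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Convergence Proof for Stochastic Gradient-Tracking with Approximate Finite-Time Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
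\maketitle

\begin{abstract}
Gradient-tracking can be run with a periodic sequence of combination matrices whose product approximates exact averaging. Fainman and Vlaski bounded the mean-square deviation of this method for strongly convex problems, in terms of the length of the sequence and its approximation error. We give a short proof of their theorem. The tracking variable is eliminated by solving its recursion, after which one induction controls the error at every iteration. The proof needs no change of variables, Lyapunov function or matrix recursion. It yields explicit constants and covers every approximation error below one. A two-agent example shows that our dependence on the sequence length is sharp, and that the higher-order remainders in the original statement cannot be dropped.
\end{abstract}

\section{Introduction}
Suppose that $K$ agents, connected by a graph, wish to compute
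\begin{equation}
w^o\triangleq\underset{w\in\mathbb{R}^M}{\arg\min}\;J(w),\qquad J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w),
\end{equation}
where agent $k$ observes only noisy gradients of $J_k$. At iteration $i$ each agent takes a local step and averages with its neighbors, using the weights in a combination matrix $A_i$. We study the case in which these matrices cycle through a fixed list $A_1,\dots,A_\tau$. The quality of one pass through the list is measured by
\begin{equation}\label{eq:eps}
\eps\triangleq\Big\lVert A_\tau\cdots A_1-\frac1K\one\one\tr\Big\rVert .
\end{equation}
The list is a finite-time consensus (FTC) sequence if $\eps=0$, and an approximate FTC sequence otherwise.

Nguyen \emph{et al.}~\cite{nguyen} analyzed gradient-tracking with exact FTC sequences. Fainman and Vlaski~\cite{fv} treated approximate sequences for the Aug-DGM algorithm~\cite{augdgm}, and their Theorem~1 is our subject. The difficulty is that a single matrix $A_i$ need not reduce the disagreement between agents. The proof in~\cite{fv} transforms the tracking variable twice, bounds the joint disagreement of models and trackers over windows, passes to maxima over periods, and then studies a $2\times2$ matrix recursion.

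The simplest later analysis that we know of is due to Alghunaim~\cite{lyap}. It concerns a closely related recursion, with strongly convex local costs and bounded noise variance. It avoids windows by constructing a time-varying quadratic norm, which is applied to the models and to a shifted and rescaled tracker inside a weighted Lyapunov function. Song \emph{et al.}~\cite{song} combine windows with a Lyapunov function for nonconvex costs. Each of these proofs has to estimate the tracking variable, whereas ours does not (see Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Proof techniques for stochastic gradient-tracking over time-varying networks}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Tracking variable & Treatment of mixing & Final step\\
\midrule
\cite{fv} & Transformed twice, then bounded & Windows and maxima over periods & Matrix recursion\\
\cite{lyap} & Shifted and rescaled, then bounded & Time-varying quadratic norm & Lyapunov function\\
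\cite{song} & Bounded over windows & Windows & Lyapunov function\\
This work & Eliminated & Geometric series & Induction\\
\bottomrule
\end{tabular}
\end{table}

Our ingredients have precedents. For a static matrix, Alghunaim, Cai and Sayed~\cite[Lemma~3]{spectral} write the disagreement as an exact convolution, and a related unrolling appears in~\cite{koloskova}. Identity~\eqref{eq:solution} below is a time-varying counterpart, read directly from the algorithm. Comparing errors with a geometric sequence is the idea behind the small-gain analysis of~\cite{diging}. The centroid estimate is of a standard type, see for example~\cite{pu,fv}. Our main example is a periodic variant of the static two-agent example in~\cite[Sec.~3.2]{spectral}. No result from these works is used without proof.

The contributions of this note are the following.
\begin{itemize}
\item From two short lemmas and one induction we obtain an explicit bound, valid at every iteration and for every $\eps<1$ (Theorem~\ref{thm:explicit}). The theorem of~\cite{fv} follows from it (Theorem~\ref{thm:fv}).
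\item The statement in~\cite{fv} contains two problem-dependent $\mathcal{O}(\mu^3)$ remainders, where $\mu$ is the step size. We show that it becomes false if they are deleted. A bound without remainders needs a step size of order at most $\tau^{-2}$ and a noise term of order $\mu^2\tau^3$. These are the orders in Theorem~\ref{thm:explicit}, and they agree with the upper bounds of~\cite{lyap}.
\end{itemize}

\subsection{Notation}
Random vectors are set in boldface. The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm, and $\rms{\boldsymbol{X}}\triangleq(\E\norm{\boldsymbol{X}}^2)^{1/2}$. We put $\A_i\triangleq A_i\otimes I_M$ and $\A_{i:j}\triangleq\A_i\A_{i-1}\cdots\A_j$, with empty products equal to $I$. The orthogonal projections onto the consensus subspace and its complement are $\Pi\triangleq\frac1K\one\one\tr\otimes I_M$ and $\Ih\triangleq I-\Pi$. Finally, $\Ah_{i:j}\triangleq\Ih\A_{i:j}$ and $W^o\triangleq\one\otimes w^o$.

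\section{Analysis}
Stack the local models as $\W_i\triangleq\mathrm{col}\{\wb_{k,i}\}$ and their gradients as $\gJ(\W_i)\triangleq\mathrm{col}\{\nabla J_k(\wb_{k,i})\}$. The stochastic gradient drawn at $\W_i$ is $\D_i\triangleq\gJ(\W_i)+\s_i$, where $\s_i=\mathrm{col}\{\s_{k,i}\}$ is the gradient noise. Starting from a deterministic $\W_0$ and from $\G_0=\mu\D_0$, the algorithm of~\cite{fv} computes, for $i\ge1$,
\begin{subequations}\label{eq:alg}
\begin{align}
\W_i&=\A_i(\W_{i-1}-\G_{i-1}),\label{eq:algw}\\
\G_i&=\A_i(\G_{i-1}+\mu\D_i-\mu\D_{i-1}),\label{eq:algg}
\end{align}
\end{subequations}
where $A_{i+\tau}=A_i$. We follow the centroid error $a_i$ and the consensus error $x_i$, and we abbreviate the size of the centroid's step by $v_i$:
\begin{equation}
a_i\triangleq\E\norm{\Pi\W_i-W^o}^2,\qquad
x_i\triangleq\E\norm{\Ih\W_i}^2,\qquad
v_i\triangleq\E\norm{\Pi\W_{i+1}-\Pi\W_i}^2 .
\end{equation}
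By orthogonality, the mean-square deviation (MSD) is $\E\norm{\W_i-W^o}^2=a_i+x_i$.

\subsection{Proof Sketch}
Both lines of~\eqref{eq:alg} apply the same matrix. A gradient increment that enters at time $j$ has therefore been multiplied by $\A_{i:j}$ at time $i$, regardless of when it passed from $\G$ to $\W$. This gives a formula for $\W_i$ in which $\G$ does not appear, and the triangle inequality bounds $x_i$ (Section~\ref{sec:cons}). Expanding a square bounds $a_i$ (Section~\ref{sec:cent}). Both bounds refer only to earlier iterations, so the final estimate can be verified by induction (Section~\ref{sec:main}).

\subsection{Preliminaries}
\begin{assumption}[Regularity conditions]\label{as:reg}
The aggregate cost $J$ is $\nu$-strongly convex, and each $\nabla J_k$ is $\delta$-Lipschitz. In particular $\nu\le\delta$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
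Let $\mathcal{F}_i$ be generated by $\s_0,\dots,\s_{i-1}$, so that $\W_i$ is $\mathcal{F}_i$-measurable, and let $w_k^o$ minimize $J_k$. For all $k$ and all $\ell\ne k$,
\begin{equation}
\E[\s_{k,i}\mid\mathcal{F}_i]=0,\qquad
\E[\s_{k,i}\tr\s_{\ell,i}\mid\mathcal{F}_i]=0,\qquad
\E[\norm{\s_{k,i}}^2\mid\mathcal{F}_i]\le\beta_k^2\norm{w_k^o-\wb_{k,i}}^2+\sigma_k^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Combination matrices]\label{as:mat}
Each $A_i$ satisfies $A_i\one=A_i\tr\one=\one$ and $\norm{A_i}\le1$. Moreover $\eps<1$.
\end{assumption}

The first two assumptions are those of~\cite{fv}. The conditioning is written there on the current iterate, and is used as conditioning on the past. The third is weaker than in~\cite[Theorem~1]{fv}, where the matrices are also symmetric and $\eps\le\frac34$. It implies $\Pi\A_i=\A_i\Pi=\Pi$.

As in~\cite{fv}, let $\sigma^2\triangleq\sum_k\sigma_k^2$, $\beta^2\triangleq\sum_k\beta_k^2$ and $\zeta^2\triangleq\sum_k\norm{w_k^o-w^o}^2$. We also write
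\begin{equation}
S\triangleq\sigma^2+\beta^2\zeta^2,\qquad
T\triangleq\frac{\tau}{1-\eps},\qquad
\lambda\triangleq e^{-1/(2T)},\qquad
\rho\triangleq\frac{\nu^2}{\delta^2}\le1 .
\end{equation}
Since $\norm{w_k^o-\wb_{k,i}}^2\le2\norm{w_k^o-w^o}^2+2\norm{w^o-\wb_{k,i}}^2$, Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:noise}
K\,\E\norm{\Pi\s_i}^2=\E\norm{\s_i}^2\le2\beta^2(a_i+x_i)+2S .
\end{equation}
By~\eqref{eq:alg}, \eqref{eq:noise} and Lipschitz continuity, all iterates have finite second moments.

\subsection{Consensus Error}\label{sec:cons}
Set $\A_0\triangleq I$ and $\D_{-1}\triangleq0$. Unrolling each line of~\eqref{eq:alg} gives
\[
\G_t=\mu\sum_{j=0}^{t}\A_{t:j}(\D_j-\D_{j-1}),\qquad
\W_i=\A_{i:1}\W_0-\sum_{t=0}^{i-1}\A_{i:t+1}\G_t .
\]
We have $\A_{i:t+1}\A_{t:j}=\A_{i:j}$ for each of the $i-j$ indices $t=j,\dots,i-1$. Hence
\begin{equation}\label{eq:solution}
\W_i=\A_{i:1}\W_0-\mu\sum_{j=0}^{i-1}(i-j)\,\A_{i:j}(\D_j-\D_{j-1}).
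\end{equation}
After projection by $\Ih$, the coefficients in this sum decay geometrically in $i-j$.

\begin{lemma}[Consensus Error]\label{lem:cons}
Let Assumptions~\ref{as:reg}--\ref{as:mat} hold, and put $R\triangleq\norm{\Ih\W_0}+\mu T\norm{\Ih\gJ(\W_0)}$. For all $i\ge0$,
\begin{equation}\label{eq:cons}
\sqrt{x_i}\le 9\lambda^iR
+9\mu\delta T\sum_{j=1}^{i-1}\lambda^{i-j}\sqrt{2x_j+2x_{j-1}+v_{j-1}}
+18\mu T\Big(\sum_{j=0}^{i-1}\lambda^{2(i-j)}\,\E\norm{\s_j}^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:cons}.
\end{proof}

\subsection{Centroid Error}\label{sec:cent}
Applying $\Pi$ to~\eqref{eq:algg} and telescoping gives $\Pi\G_i=\mu\Pi\D_i$. By~\eqref{eq:algw}, the centroid therefore takes a stochastic gradient step:
\begin{equation}\label{eq:step}
\Pi\W_{i+1}=\Pi\W_i-\mu\Pi\D_i .
\end{equation}

\begin{lemma}[Centroid Error]\label{lem:cent}
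Let Assumptions~\ref{as:reg}--\ref{as:mat} hold. For all $i\ge0$,
\begin{subequations}
\begin{align}
a_{i+1}&\le(1-\mu\nu)a_i+\frac{\mu\nu}{\rho}\,x_i+v_i,\label{eq:a}\\
v_i&\le\mu^2(\delta^2+2\beta^2)(a_i+x_i)+\frac{2\mu^2S}{K}.\label{eq:v}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:cent}.
\end{proof}

\subsection{Main Result}\label{sec:main}
Relation~\eqref{eq:a} suggests the induction hypothesis. If $a_i$ is to stay below a sequence $\varphi_i$, then $x_i$ should stay below a fraction of $\rho\varphi_i$.

\begin{theorem}[Explicit Bound]\label{thm:explicit}
Let Assumptions~\ref{as:reg}--\ref{as:mat} hold, and let
\begin{equation}\label{eq:mu0}
0<\mu\le\mu_0\triangleq\min\Big\{\frac{\nu}{10(\delta^2+2\beta^2)},\ \frac{1}{350\,\delta T^2},\ \frac{\nu}{350\,\delta\beta T^{3/2}}\Big\},
\end{equation}
where the last entry is omitted if $\beta=0$. With $c_0\triangleq a_0+54^2R^2/\rho$, define
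\begin{equation}\label{eq:phi}
\varphi_i\triangleq\Big(1-\frac{\mu\nu}{2}\Big)^{i}c_0+\frac{16\mu S}{\nu K}+\frac{10^5\mu^2T^3S}{\rho}.
\end{equation}
Then, for all $i\ge0$,
\begin{equation}\label{eq:hyp}
a_i\le\varphi_i\qquad\text{and}\qquad x_i\le\frac{\rho}{4}\,\varphi_i .
\end{equation}
In particular, $\E\norm{\W_i-W^o}^2\le\frac54\varphi_i$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The result of~\cite{fv} is phrased in terms of the periods $\mathcal{S}_m\triangleq\{(m-1)\tau,\dots,m\tau-1\}$ and the initial errors
\[
\omega_1\triangleq\max_{i\in\mathcal{S}_1}\frac{a_i}{K},\qquad
\chi_1\triangleq\max_{i\in\mathcal{S}_1}\big(x_i+\E\norm{\Ih\Z_i}^2\big),\qquad
\text{where }\ \Z_i\triangleq\G_i-\mu\A_i\big(\D_i-\gJ(\Pi\W_i)\big).
\]
We need $\Z_i$ only to express the initial constant in the same form.

\begin{theorem}[{Fainman and Vlaski~\cite[Theorem~1]{fv}}]\label{thm:fv}
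Let Assumptions~\ref{as:reg}--\ref{as:mat} hold with $\eps\le\frac34$, and let
\begin{equation}\label{eq:range}
\mu\le\min\Big\{\frac{\nu\sqrt K(1-\eps)}{72\tau\delta\sqrt{\delta^2+\beta^2}},\ \frac{2}{\nu\tau}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:fv}
\max_{i\in\mathcal{S}_m}\E\norm{\W_i-W^o}^2\le\gamma^{m-1}c_1
+\mathcal{O}\Big(\frac{\mu S}{\nu K}
+\frac{\mu^2\tau^2\delta^2(1+\eps)S}{\nu^2K(1-\eps)^2}
+\frac{\mu^2\tau^2(1+\eps)S}{(1-\eps)^2}\Big)+\mathcal{O}(\mu^3),
\end{equation}
where $\gamma=1-\frac{\tau\nu\mu}{8}+\frac{3\tau\nu\eps(1+\eps)\mu}{32}+\mathcal{O}(\mu^3)$ and $c_1=2\sqrt2\,\kappa\,(\omega_1+\chi_1)$ for some $\kappa\ge1$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The first $\mathcal{O}(\cdot)$ in~\eqref{eq:fv} hides only a numerical constant. As in~\cite{fv}, the factor $\kappa$ and the two $\mathcal{O}(\mu^3)$ remainders depend on the problem but not on $m$. With the usual meaning of these remainders, the theorem is a statement about $\mu\to0$, and we prove it for all $\mu\le\mu_0$ with the better rate $1-\tau\nu\mu/4$.

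One may also ask for~\eqref{eq:fv} on the rest of the range~\eqref{eq:range}. We verify it there whenever $\omega_1+\chi_1>0$, but it holds only because the remainder allows $\gamma>1$. The next section shows that neither qualification can be removed.

\section{Examples and Discussion}\label{sec:disc}
Theorem~\ref{thm:explicit} has a step size of order $\tau^{-2}$ and a noise term of order $\mu^2\tau^3$, while \eqref{eq:range} and~\eqref{eq:fv} display $\tau^{-1}$ and $\mu^2\tau^2$. The difference comes from the factor $i-j$ in~\eqref{eq:solution}. In~\cite[Appendix~B]{fv} this factor sits in the off-diagonal block of a triangular matrix. It is lost when the norm of that matrix is equated with the largest norm of its diagonal blocks, a rule that holds for the spectral radius but not for the norm. The following example, which is not needed for the proofs, shows that the factor has a real effect.

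Let $K=2$, $M=1$, $J_1(w)=J_2(w)=w^2/2$, $\tau\ge3$ and
\[
A_1=\dots=A_{\tau-1}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
A_\tau=\frac14\begin{bmatrix}1&3\\3&1\end{bmatrix}.
\]
With additive noise, all hypotheses of~\cite{fv} hold, and $\nu=\delta=1$, $\beta=0$, $\eps=\frac12$. For $u=(1,-1)\tr/\sqrt2$ and $i\ge1$ we have $A_iu=-\alpha_iu$, where $\alpha_i=\frac12$ if $\tau$ divides $i$ and $\alpha_i=1$ otherwise. In terms of $p_i=(-1)^iu\tr\W_i$, $r_i=(-1)^{i+1}u\tr\G_i$ and $\xi_i=(-1)^iu\tr\s_i$, recursion~\eqref{eq:alg} reads
\begin{equation}\label{eq:ex}
p_i=\alpha_i(p_{i-1}+r_{i-1}),\qquad
r_i=\alpha_i\big(r_{i-1}+\mu(p_i+p_{i-1}+\xi_i+\xi_{i-1})\big).
\end{equation}
All coefficients are nonnegative, and the MSD is at least $\E p_i^2$.

\emph{Step size.} Take no noise, $\W_0=u$ and $\tau^{-2}<\mu<1$. Then $p_1=1-\mu$ and $r_1=\mu(1-\mu)$, so all later $p_i$ and $r_i$ are positive. By~\eqref{eq:ex}, the quantity $\ell_i=p_i+r_i/\sqrt\mu$ satisfies $\ell_i\ge\alpha_i(1+\sqrt\mu)\ell_{i-1}$ for $i\ge2$. Over $\tau$ iterations it grows by a factor of at least $(1+\tau\sqrt\mu)/2>1$. Since $p_{i+1}\ge\sqrt\mu\,\ell_i/2$, the algorithm diverges. For $\tau\ge103$ this applies to $\mu=1/(102\tau)$, which satisfies~\eqref{eq:range}. Thus~\eqref{eq:range} alone does not imply convergence, and the remainder in $\gamma$ cannot be deleted.

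\emph{Noise term.} Take $\W_0=0$ and independent standard normal $\s_{k,i}$. The $\xi_j$ are then independent standard normal variables, and $p_i$ is a linear combination of them. Fix $i=m\tau-1$ and $(m-1)\tau<j<i$, so that $\alpha_t=1$ for $j\le t\le i$. By~\eqref{eq:ex}, the coefficient of $\xi_j$ is at least $\mu$ in each of $r_j,\dots,r_{i-1}$, and hence at least $\mu(i-j)$ in $p_i$. For every $m$ it follows that
\begin{equation}
\max_{i\in\mathcal{S}_m}\E\norm{\W_i-W^o}^2\ge\mu^2\sum_{n=1}^{\tau-2}n^2\ge\frac{\mu^2(\tau-2)^3}{3}.
\end{equation}
At $\mu=\mu_0=1/(1400\tau^2)$ this is of order $\tau^{-1}$, which matches~\eqref{eq:phi}. The three displayed terms in~\eqref{eq:fv} are only of order $\tau^{-2}$. So the additive remainder in~\eqref{eq:fv} cannot be deleted either.

\emph{Zero initial error.} For a separate example, let $K=M=\tau=1$, $J(w)=w^2/2$ and $\wb_0=0$, so that $\omega_1+\chi_1=0$. Let the noise have conditional variance $1+\beta^2\wb_i^2$. Then $a_{i+1}=((1-\mu)^2+\mu^2\beta^2)a_i+\mu^2$. This diverges for $\beta=200$ and $\mu=1/15000$, which satisfies~\eqref{eq:range}. Hence the case $\omega_1+\chi_1=0$ must be excluded when $\mu>\mu_0$.

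\section{Conclusion}
Because Aug-DGM mixes its two variables with the same matrix, its tracking variable can be eliminated exactly. The convergence theorem for approximate FTC sequences then follows from a triangle inequality, the expansion of a square, and an induction. The resulting bound depends on the sequence only through $\tau/(1-\eps)$, and its powers of $\tau$ cannot be improved for additive noise.

\appendices

\section{Consensus Error Relation}\label{app:cons}
Let $0\le j\le i$ and $n=i-j$. The product $\A_{i:j+1}$ contains at least $n/\tau-2$ complete passes $\A_\tau\cdots\A_1$. The projection $\Ih$ commutes with every factor, every factor has norm at most one, and $\norm{\Ah_{\tau:1}}=\eps\le e^{-(1-\eps)}$. Therefore $\norm{\Ah_{i:j+1}}\le e^{2-n/T}$. Using $1+y\le2e^{(y-1)/2}$ with $y=n/T$, and $2e^{3/2}<9$, we get
\begin{equation}\label{eq:mix}
(n+T)\norm{\Ah_{i:j}}\le(n+T)\norm{\Ah_{i:j+1}}\le9T\lambda^n .
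\end{equation}

Now apply $\Ih$ to~\eqref{eq:solution}, substitute $\D_j=\gJ(\W_j)+\s_j$, and collect the coefficient of each $\s_j$:
\begin{align*}
\Ih\W_i={}&\Ah_{i:1}\big(\Ih\W_0-\mu i\,\Ih\gJ(\W_0)\big)
-\mu\sum_{j=1}^{i-1}(i-j)\Ah_{i:j}\big(\gJ(\W_j)-\gJ(\W_{j-1})\big)\\
&-\mu\sum_{j=0}^{i-1}\big[(i-j)\Ah_{i:j}-(i-j-1)\Ah_{i:j+1}\big]\s_j .
\end{align*}
We bound the three terms in the norm $\rms{\cdot}$, using~\eqref{eq:mix} each time. The first is at most $9\lambda^iR$. In the second, the matrix coefficient has norm at most $9T\lambda^{i-j}$, and splitting $\W_j-\W_{j-1}$ by $\Ih$ and $\Pi$ gives
\[
\E\norm{\gJ(\W_j)-\gJ(\W_{j-1})}^2\le\delta^2\,\E\norm{\W_j-\W_{j-1}}^2\le\delta^2(2x_j+2x_{j-1}+v_{j-1}).
\]
In the third, the bracket is a deterministic matrix of norm at most $18T\lambda^{i-j}$. The $\s_j$ are martingale differences, so the mean squares of the summands add. The triangle inequality now gives~\eqref{eq:cons}.\hfill$\square$

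\section{Centroid Error Relation}\label{app:cent}
Let $\boldsymbol{e}=\Pi\W_i-W^o$. Since $\Pi\boldsymbol{e}=\boldsymbol{e}$ and $\E[\s_i\mid\mathcal{F}_i]=0$, subtracting $W^o$ from~\eqref{eq:step} and expanding the square gives
\[
a_{i+1}=a_i-2\mu\,\E\big[\boldsymbol{e}\tr\gJ(\W_i)\big]+v_i .
\]
Write $\Pi\W_i=\one\otimes\wb_c$. Strong convexity of $J$ gives $\boldsymbol{e}\tr\gJ(\Pi\W_i)=K(\wb_c-w^o)\tr\nabla J(\wb_c)\ge\nu\norm{\boldsymbol{e}}^2$. By Lipschitz continuity,
\[
2\boldsymbol{e}\tr\gJ(\W_i)\ge2\nu\norm{\boldsymbol{e}}^2-2\delta\norm{\boldsymbol{e}}\,\norm{\Ih\W_i}
\ge\nu\norm{\boldsymbol{e}}^2-\frac{\delta^2}{\nu}\norm{\Ih\W_i}^2,
\]
which proves~\eqref{eq:a}. Next, $\Pi\gJ(W^o)=0$, so~\eqref{eq:step} gives
\[
v_i=\mu^2\,\E\norm{\Pi(\gJ(\W_i)-\gJ(W^o))}^2+\mu^2\,\E\norm{\Pi\s_i}^2 .
\]
Lipschitz continuity and~\eqref{eq:noise} now prove~\eqref{eq:v}.\hfill$\square$

\section{Main Result}\label{app:main}

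\subsection{Proof of Theorem~\ref{thm:explicit}}
Put $q=1-\mu\nu/2$. By~\eqref{eq:mu0} we have $\mu\nu\le\rho/10$ and $q\ge1-\frac1{4T}\ge\lambda\ge\frac12$. Since $\varphi_{j+1}\ge q\varphi_j$,
\begin{equation}\label{eq:slow}
\varphi_j\le\lambda^{-(i-j)}\varphi_i\qquad\text{for }j\le i .
\end{equation}

Claim~\eqref{eq:hyp} holds at $i=0$ by the choice of $c_0$, because $x_0\le R^2$. Let $i\ge1$ and suppose that it holds for all $j<i$. For such $j$ we have $a_j+x_j\le\frac54\varphi_j$. Insert this into~\eqref{eq:v} and~\eqref{eq:noise}. Bounding the terms in $\varphi_j$ by~\eqref{eq:mu0} and the terms in $S$ by~\eqref{eq:phi}, we obtain
\begin{equation}\label{eq:small}
v_j\le\Big(\frac18+\frac18\Big)\mu\nu\varphi_j=\frac{\mu\nu\varphi_j}{4},\qquad
\mu^2T^3\,\E\norm{\s_j}^2\le\Big(\frac{5/2}{350^2}+\frac{2}{10^5}\Big)\rho\varphi_j\le\frac{\rho\varphi_j}{24000}.
\end{equation}
The first half of the claim follows from~\eqref{eq:a}:
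\[
a_i\le\Big(1-\mu\nu+\frac{\mu\nu}4+\frac{\mu\nu}4\Big)\varphi_{i-1}=q\varphi_{i-1}\le\varphi_i .
\]

For the second half, note that for $1\le j<i$,
\[
2x_j+2x_{j-1}+v_{j-1}\le\tfrac12\rho\varphi_j+\big(\tfrac12+\tfrac1{40}\big)\rho\varphi_{j-1}\le2\rho\varphi_j .
\]
Also $\sum_{n\ge1}\lambda^{n/2}\le4T$ and $\sum_{n\ge1}\lambda^n\le2T$. By~\eqref{eq:slow} and~\eqref{eq:small}, the three terms in~\eqref{eq:cons} are therefore at most
\[
\frac{9}{54}\sqrt{\rho c_0q^i},\qquad
36\sqrt2\,\mu\delta T^2\sqrt{\rho\varphi_i},\qquad
18\sqrt{\frac{2\rho\varphi_i}{24000}} .
\]
Each is at most $\frac16\sqrt{\rho\varphi_i}$, the second because $\mu\delta T^2\le\frac1{350}$. Hence $x_i\le\rho\varphi_i/4$, which completes the induction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fv}}
Let $\mu\le\mu_0$. We compare $\frac54\varphi_i$ with~\eqref{eq:fv} term by term.

\emph{Rate.} We have $q^\tau\le e^{-\tau\nu\mu/2}\le1-\tau\nu\mu/4\le\gamma$ for any nonnegative remainder in $\gamma$. So $q^i\le\gamma^{m-1}$ for $i\in\mathcal{S}_m$.

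\emph{Initial constant.} We have $\mu\gJ(\W_0)=\E\Z_0+\mu\A_0(\gJ(\W_0)-\gJ(\Pi\W_0))$, whether $\A_0$ in the definition of $\Z_0$ is read as $I$ or as $\A_\tau$. Hence $\mu\norm{\Ih\gJ(\W_0)}\le(1+\mu\delta)\sqrt{\chi_1}$, and $R\le3T\sqrt{\chi_1}$. Together with $a_0\le K\omega_1$, this gives $\frac54c_0\le c_1$ for $\kappa=K+(162T)^2/\rho$.

\emph{Steady state.} The second term of~\eqref{eq:phi} appears in~\eqref{eq:fv}. For the third, the inequality of arithmetic and geometric means gives
\[
\frac{\mu^2T^3S}{\rho}\le\frac{\mu S}{2\nu K}+\mu^3\,\frac{\nu KT^6S}{2\rho^2}.
\]
This proves~\eqref{eq:fv} for $\mu\le\mu_0$.

Finally, let $\mu_0<\mu\le2/(\nu\tau)$ and $\omega_1+\chi_1>0$. By~\eqref{eq:noise} and Lipschitz continuity, $\rms{\D_i}\le C(1+\rms{\W_i-W^o})$ for a constant $C$ that depends only on the problem. By~\eqref{eq:alg}, the quantity $b_i=1+\rms{\W_i-W^o}+\rms{\G_i}$ then satisfies $b_i\le\Lambda b_{i-1}$ with $\Lambda=2+4C/(\nu\tau)$. The MSD on $\mathcal{S}_m$ is thus at most $b_0^2\Lambda^{2\tau m}$. Take the remainder in $\gamma$ to be $\Lambda^{2\tau}(\mu/\mu_0)^3$, so that $\gamma\ge\Lambda^{2\tau}$, and take $\kappa$ large enough that $c_1\ge b_0^2\Lambda^{2\tau}$. Then~\eqref{eq:fv} holds in this range as well.\hfill$\square$

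\end{document}
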